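\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\calm}{\mathcal{M}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calb}{\mathcal{B}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ot}{\otimes}
\newcommand{\diag}{\operatorname{diag}}

\title{How Many Classes Does a Multitree Mixture Need to Mimic Another Tree?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries Abstract--}
Allman, Rhodes, and Sullivant proved that a $\kappa$-state mixture on one
binary tree needs at least $\kappa$ classes to mimic an unmixed process on
another. We show that this protection does not grow with $\kappa$ once the
classes may follow different trees. Throughout, trees are binary and internal
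edges have positive, finite length. Under the general continuous-time model,
for every $\kappa$ and every tree on at least five taxa, four classes on two
other trees exactly reproduce a Jukes-Cantor distribution with three
sufficiently long edges. For $\kappa\ge9$, and so for proteins and codons, four
is the minimum: a mixture of three classes can only mimic one of its own trees.
Even a quartet displayed by none of the classes can be mimicked with
$O(\kappa^{0.95})$ classes, again for a Jukes-Cantor distribution with long
pendant edges. For DNA under the larger general Markov model, with positive
nonsingular transition matrices, the minimum is exactly three and is attained
on four taxa. For DNA in continuous time it is three or four, and we do not
determine which.

\section*{}

When sequences have been affected by hybridization, recombination, or lateral
transfer, different sites may have evolved on different trees. Such data are
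described by multitree mixture models, which are now available in inference
software (Wong et al., 2024). Most analyses still fit a single tree, in the
hope that a tree which fits well is the history of at least some of the sites.
That hope fails completely if the mixture \emph{mimics} another tree, by
producing exactly the site pattern distribution of an unmixed process on a
topology that no site followed.

Allman, Rhodes, and Sullivant (2012), hereafter ARS, gave a guarantee against
mimicking that requires no assumption of generic parameters. By their
Theorem~1, a mixture of fewer than $\kappa$ classes on a single binary tree
cannot mimic a different binary tree, where $\kappa$ is the number of states.
This covers three classes for DNA, nineteen for proteins, and sixty for codons.
It suggests that mimicking by a few classes is peculiar to small state spaces.

Here we ask how far the guarantee extends when the classes need not share a
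tree. For $\kappa\ge9$ the answer is exact: it extends to three classes and no
further. For DNA it extends to two classes, and under the general Markov model
it fails for three. We also consider the more severe situation in which the
mimicked tree has a quartet found in none of the classes. Even then, a number
of classes sublinear in $\kappa$ suffices. All of our examples involve some
long, though finite, edges.

\subsection*{Earlier work on mimicking}

Matsen and Steel (2007) showed that two classes on one quartet tree can mimic
another under the 2-state symmetric model, and Matsen, Mossel, and Steel (2008)
determined how this extends to larger trees. \v{S}tefankovi\v{c} and Vigoda
(2007) related non-identifiability of mixtures to the absence of linear tests.
In the other direction, the trees of many mixture models are identifiable for
generic parameters (Allman and Rhodes, 2006; Allman et al., 2011; Rhodes and
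Sullivant, 2012; Long and Sullivant, 2015; Kagy and Sullivant, 2025). These
theorems show that mimicking is exceptional, but they do not say how many
classes it requires.

The closest results on multitree mimicking concern group-based models. Allman
et al.\ (2011, Theorem~22) found three 5-taxon trees for which the Jukes-Cantor
variety of one lies in the mixture variety of the other two. Theorem~4 of ARS
expresses a Jukes-Cantor distribution as a mixture on two contractions of its
own tree. The zero-length edges there are essential, since by Theorem~3 of ARS
a Jukes-Cantor or Kimura 2-parameter mixture on resolved trees can mimic only
one of those trees. Thus no class in these examples conflicts with the mimicked
tree. Our four-class construction starts from the ARS identity, and replaces
each contracted edge by a conflicting edge of positive length.

Our lower bounds use ranks of flattenings, as ARS did. The new difficulty is
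that all three quartet topologies may occur in one linear relation, so that two
flattenings of full rank may partly cancel. Such cancellation is related to
Hurwitz's problem on products of sums of squares. Our sublinear construction
was prompted by the subquadratic bound of Hrube\v{s} (2024) for that problem.

\section*{Models and Mimicking Numbers}

Trees are unrooted and binary unless we say otherwise, and characters have
$\kappa\ge2$ states. Call a Markov matrix \emph{regular} if it is nonsingular
and its entries are positive. Call it \emph{embeddable} if it is a product of
one or more matrices $\exp(Qt)$, with $Q$ an irreducible rate matrix and
$0<t<\infty$. Embeddable matrices are regular and have positive determinant.

As in ARS, $\calm_T^+$ denotes the open \emph{general continuous-time model} on
$T$. Its distributions arise from a positive root distribution and an
embeddable matrix on each edge, with the identity also allowed on pendant
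edges. The open \emph{general Markov model} $\calg_T^+\supseteq\calm_T^+$
allows any regular matrices on internal edges and any nonsingular Markov
matrices on pendant edges. It does not depend on the choice of root, and
marginalizing to a subset of taxa gives the same model on the induced tree. The
rank argument that proves Theorem~1 of ARS applies to both models.

Let $\pi$ be the uniform distribution, written as a row vector, and let $\Pi$
be the matrix with all rows equal to $\pi$. The $\kappa$-state
\emph{Jukes-Cantor} (JC) model has root distribution $\pi$ and edge matrices
\[
J_\theta=\theta I+(1-\theta)\Pi,\qquad 0<\theta<1.
\]
Long edges correspond to small $\theta$, and a contracted edge to $\theta=1$.

\begin{defn}
The \emph{mimicking number} $m(\kappa)$ is the least $r$ for which there are a
tree $T$, and trees $T_1,\dots,T_r$ on the same taxa, all different from $T$,
such that some distribution in $\calm_T^+$ is a convex combination of
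distributions $p_i\in\calm_{T_i}^+$. The $T_i$ need not be distinct from one
another. The number $m_{\calg}(\kappa)$ is defined likewise for the general
Markov model, so $m_{\calg}(\kappa)\le m(\kappa)$.
\end{defn}

If the $T_i$ were required to be equal, both numbers would be at least $\kappa$.

\section*{Results}

\subsection*{Four Classes Suffice}

A tree on five or more taxa has two adjacent internal edges, which we call
\emph{central}. It can therefore be written as
$T=((B_1,B_2),B_3,(B_4,B_5))$ for rooted subtrees $B_i$. Moving $B_3$ to one
side or the other gives
\[
T_1=((B_1,B_3),B_2,(B_4,B_5)),\qquad T_2=((B_1,B_2),B_4,(B_3,B_5)).
\]

\begin{thm}\label{thm:four}
Let $\kappa\ge2$, and fix positive lengths for the central edges of $T$. Every
JC distribution on $T$ with these lengths, in which the edges leading to $B_1$,
$B_3$, and $B_5$ are sufficiently long, is a mixture of two distributions in
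$\calm_{T_1}^+$ and two in $\calm_{T_2}^+$. All four weights are positive, and
all edge lengths are positive and finite. In particular, $m(\kappa)\le4$.
\end{thm}

One may picture $B_3$ as a hybrid of the lineages leading to $B_1$ and $B_5$.
The data then fit perfectly an unmixed model that places $B_3$ beside neither
parent. The classes differ from JC processes only on the three long edges.

This example is local, since the classes agree within the subtrees $B_i$.
However, it does not come from an excess of parameters on a small core tree,
which is how ARS explain the 2-state examples. For proteins on five taxa, a
4-class general Markov mixture has $10{,}719$ parameters, while there are
$3{,}200{,}000$ site patterns.

\subsection*{Lower Bounds for Multitree Mixtures}

The next theorem is the part of the ARS guarantee that survives. It holds for
any number of taxa, and has no exceptional parameter values.

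\begin{thm}\label{thm:lower}
Suppose a distribution in $\calg_T^+$ is a convex combination of distributions
$p_i\in\calg_{T_i}^+$, $1\le i\le r$. If $r\le2$ and $\kappa\ge4$, or if
$r\le3$ and $\kappa\ge9$, then $T$ is one of the $T_i$.
\end{thm}

Together, Theorems~\ref{thm:four} and~\ref{thm:lower} give
\[
m(\kappa)=m_{\calg}(\kappa)=4\qquad\text{for all }\kappa\ge9.
\]

\subsection*{Quartets That No Class Displays}

In Theorem~\ref{thm:four}, every quartet of $T$ is displayed by $T_1$ or $T_2$.
One might hope that $\kappa$ classes are still needed to produce a quartet
displayed by no class. Under the general Markov model this already fails for
DNA.

\begin{thm}\label{thm:dna}
For $\kappa=4$, some distribution in $\calg^+_{13|24}$ is a mixture of two
distributions in $\calg^+_{12|34}$ and one in $\calg^+_{14|23}$, with all
transition matrices regular. Hence $m_{\calg}(4)=3$.
\end{thm}

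The example is explicit. Some of its transition matrices have negative
determinant, so it does not belong to the continuous-time model. For large
$\kappa$ we can stay within that model, and save a power of $\kappa$.

\begin{thm}\label{thm:sub}
There is an absolute constant $C$ with the following property. Let
$\kappa\ge3$, and fix a positive internal edge length for the tree $13|24$. If
the four pendant edges have a common, sufficiently large length, then the JC
distribution on this tree is a mixture of at most $C\kappa^{0.95}$
distributions from $\calm^+_{12|34}\cup\calm^+_{14|23}$.
\end{thm}

Both theorems extend to larger trees by attaching the same subtrees to the four
leaves in every class, as in the fusion construction of ARS. The constant $C$
from our proof is large, so Theorem~\ref{thm:sub} concerns the order of growth
only.

There is an obstacle to lowering the exponent very far. Suppose $r$ classes on
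$12|34$ and $14|23$ mimic a JC distribution on $13|24$. Invert its pendant
matrices, regard the tensors as 4-linear forms, and evaluate at $(x,y,x,y)$.
The JC distribution becomes a combination of $(\sum x_i^2)(\sum y_j^2)$ and
$\sum(x_iy_i)^2$, while each class becomes a sum of $\kappa$ products of
bilinear forms. So $(\sum x_i^2)(\sum y_j^2)$ is a sum of $2(r+1)\kappa$
squares of complex bilinear forms. Hrube\v{s} (2024) gave such formulas with
$O(\kappa^{1.62})$ squares, and the best bound we know of is
$\kappa^{\sqrt2+o(1)}$ (arXiv:2612.34699, Theorem~35). Any exponent below
$\sqrt2-1$ in Theorem~\ref{thm:sub} would improve on it. These formulas do not
directly give mixtures, since the bilinear forms in one class must be spanned
by $\kappa$ forms of rank one.

\section*{Conclusion}

A large state space protects against mimicking by single-tree mixtures, but a
second tree removes nearly all of that protection. For proteins, the number of
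classes that is safe at all parameter values falls from at least nineteen to
exactly three. For DNA under the general Markov model it falls to exactly two.
These are worst-case statements. Our examples use special parameters and long
edges, and they do not indicate that exact mimicking is common in data.

Several questions remain. We know only that $m(4)$ is 3 or 4, and the same is
true of both mimicking numbers for $5\le\kappa\le8$. We have not determined
either number for $\kappa=3$. For a quartet that no class displays, our bounds
for large $\kappa$ are $4$ and $O(\kappa^{0.95})$, and we do not know whether
the true number is unbounded.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Allman, E.~S., S.~Petrovi\'c, J.~A. Rhodes, and S.~Sullivant. 2011.
Identifiability of two-tree mixtures for group-based models. IEEE/ACM Trans.
Comput. Biol. Bioinform. 8:710--722. Numbering as in arXiv:0909.1854.
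\item Allman, E.~S., and J.~A. Rhodes. 2006. The identifiability of tree
topology for phylogenetic models, including covarion and mixture models.
J. Comput. Biol. 13:1101--1113.
\item Allman, E.~S., J.~A. Rhodes, and S.~Sullivant. 2012. When do phylogenetic
mixture models mimic other phylogenetic models? Syst. Biol. 61:1049--1059.
arXiv:1202.2396.
\item Casanellas, M., and J.~Fern\'andez-S\'anchez. 2011. Relevant phylogenetic
invariants of evolutionary models. J. Math. Pures Appl. 96:207--229.
\item Hrube\v{s}, P. 2024. A subquadratic upper bound on sum-of-squares
composition formulas. 39th Computational Complexity Conference, LIPIcs 300,
12:1--12:11.
\item Kagy, B., and S.~Sullivant. 2025. Identifiability of large phylogenetic
mixtures for many phylogenetic model structures. arXiv:2508.05832.
\item Long, C., and S.~Sullivant. 2015. Identifiability of 3-class Jukes-Cantor
mixtures. Adv. Appl. Math. 64:89--110.
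\item Matsen, F.~A., E.~Mossel, and M.~Steel. 2008. Mixed-up trees: the
structure of phylogenetic mixtures. Bull. Math. Biol. 70:1115--1139.
\item Matsen, F.~A., and M.~Steel. 2007. Phylogenetic mixtures on a single tree
can mimic a tree of another topology. Syst. Biol. 56:767--775.
\item A refutation of \#ETH via ring CSPs, and its algorithmic consequences.
2026. Preprint, arXiv:2612.34699.
\item Rhodes, J.~A., and S.~Sullivant. 2012. Identifiability of large
phylogenetic mixture models. Bull. Math. Biol. 74:212--231.
\item Snyman, J., C.~Fox, and D.~Bryant. 2021. Parsimony and the rank of a
flattening matrix. arXiv:2111.14961.
\item \v{S}tefankovi\v{c}, D., and E.~Vigoda. 2007. Phylogeny of mixture
models: robustness of maximum likelihood and non-identifiable distributions.
J. Comput. Biol. 14:156--189.
\item Wong, T.~K.~F., et al. 2024. MAST: phylogenetic inference with mixtures
across sites and trees. Syst. Biol. 73:375--391.
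\end{list}}

\section*{Appendix: Mathematical Arguments}

\subsection*{The four-class construction}

Vectors of states are row vectors, and $\e_1,\dots,\e_\kappa$ are the unit
vectors. Let $Z$ be the space of vectors with coordinate sum zero. For a real
$\kappa\times\kappa$ matrix $B$, let $\overline B$ be the map
$z\mapsto zB(I-\Pi)$ on $Z$. Our first lemma says that on a long edge, only the
sign of a determinant obstructs embeddability.

\begin{lemma}\label{lem:embed}
Suppose $M(\tau)=\Pi+\tau B+O(\tau^2)$ has row sums 1, and
$\det\overline B>0$. Then $M(\tau)$ is embeddable for all small $\tau>0$. In
particular, this holds for $UJ_\tau$ whenever $U$ is a real matrix with row
sums 1 and $\det U>0$.
\end{lemma}

\begin{proof}
Identify a matrix $M$ having row sums 1 with the affine map
$z\mapsto(\pi+z)M-\pi$ of $Z$. Products correspond to compositions, and
$J_\theta$ corresponds to $z\mapsto\theta z$. The matrix
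$\log J_{1/2}=(\log2)(\Pi-I)$ has positive off-diagonal entries. By continuity
of the logarithm, every matrix with row sums 1 near $J_{1/2}$ is embeddable.

The linear maps of $Z$ with positive determinant form a connected group. So
$\overline B=L_1\cdots L_k$, with each $L_i$ so close to the identity that
$z\mapsto zL_i/2$ is embeddable. These $k$ maps, followed by
$J_{2^{k+1}\tau}$, compose to $z\mapsto2\tau z\overline B$. The map $M(\tau)$
has linear part $\tau\overline B+O(\tau^2)$ and translation part $O(\tau)$. It
is therefore obtained by applying one more factor $J_{1/2}+O(\tau)$, which is
embeddable for small $\tau$.

Finally, $UJ_\tau=\Pi+\tau(U-\Pi)$, and $\overline{U-\Pi}$ is the restriction
of $U$ to $Z$, whose determinant is $\det U$.
\end{proof}

The next lemma shows that two classes with an edge of positive length can
imitate a contracted edge. Its matrices may have negative entries, which
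Lemma~\ref{lem:embed} will remove.

\begin{lemma}\label{lem:cherry}
Let $s_1=4/5$ and $s_2=1/5$. For every $\kappa\ge2$ there are
$\theta_1,\theta_2\in(0,1)$, and real matrices $U_1,U_2,W_1,W_2$ with row sums
1 and positive determinants, such that for every state $v$,
\[
\e_v\ot\e_v=\sum_{j=1}^2s_j\sum_bJ_{\theta_j}(v,b)\;\e_bU_j\ot\e_bW_j.
\]
\end{lemma}

\begin{proof}
Put $\bar\e_b=\e_b-\pi$ and $K_\beta=I+(\beta-1)\Pi$. Then
$\e_bK_\beta=\beta\pi+\bar\e_b$ and $\det K_\beta=\beta$. Since
$\sum_b\bar\e_b=0$,
\begin{multline*}
\sum_bJ_\theta(v,b)\,\e_bK_\beta\ot\e_bK_\gamma
=\beta\gamma\,\pi\ot\pi+\theta\beta\,\pi\ot\bar\e_v
+\theta\gamma\,\bar\e_v\ot\pi\\
+\theta\,\bar\e_v\ot\bar\e_v
+\frac{1-\theta}{\kappa}\sum_b\bar\e_b\ot\bar\e_b .
\end{multline*}
Let $(z_1,z_2)=(2,-1)$, and choose the other parameters from this table.
\[
\begin{array}{l|cccc}
&(\theta_1,\theta_2)&(\beta_1,\beta_2)&(\gamma_1,\gamma_2)&x\\ \hline
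\kappa\text{ odd}&(2/3,\,1/3)&(1/2,\,-1)&(4/5,\,1/5)&0\\
\kappa\equiv2\bmod4&(2/3,\,1/3)&(5/7,\,-1/7)&(5/7,\,-1/7)&3/7\\
\kappa\equiv0\bmod4&(3/4,\,1/2)&(5/7,\,1/7)&(5/7,\,1/7)&3/7
\end{array}
\]
In each row, the sums $\sum z_j$, $\sum z_j\theta_j$,
$\sum z_j\theta_j\beta_j$, $\sum z_j\theta_j\gamma_j$, and
$\sum z_j\beta_j\gamma_j$ all equal 1. Hence
\begin{equation}\label{eq:signed}
\e_v\ot\e_v=\sum_jz_j\sum_bJ_{\theta_j}(v,b)\,
\e_bK_{\beta_j}\ot\e_bK_{\gamma_j}.
\end{equation}
Let $X$ be a diagonal matrix of trace zero with diagonal entries $\pm x$. The
matrices
\[
U_j=(\beta_jI+X)^{-1}K_{\beta_j}(I+X),\qquad
W_j=(\gamma_jI-X)^{-1}K_{\gamma_j}(I-X)
\]
have row sums 1. Apply $(I+X)\ot(I-X)$ to \eqref{eq:signed} and divide by
$1-x^2$. Since $(\beta_j\pm x)(\gamma_j\mp x)=\beta_j\gamma_j-x^2$ in each row
of the table, we obtain the stated identity with weights
$z_j(\beta_j\gamma_j-x^2)/(1-x^2)=s_j$.

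The sign of $\det U_j$ is that of $\beta_j^{\kappa+1}$ for odd $\kappa$, and
that of $\beta_j(\beta_j^2-x^2)^{\kappa/2}$ for even $\kappa$. It is positive
in every case, and the same computation applies to $W_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
We first rederive the identity in Theorem~4 of ARS for $\kappa$ states. Let
$P(a,b,c)$ be the JC distribution at the three neighbors of the vertex where
the central edges meet. Here $a$ and $b$ are the parameters of the edges toward
$(B_1,B_2)$ and $(B_4,B_5)$, and $c$ is that of the edge toward $B_3$. Then
\[
P(a,b,c)=\frac1\kappa\sum_v
(\pi+a\bar\e_v)\ot(\pi+b\bar\e_v)\ot(\pi+c\bar\e_v)
\]
is an affine function of $(ab,ac,bc,abc)$. For small $b_1>0$, define $a_2$ by
\[
a(1-b)\frac{b_1}{1-b_1}+b(1-a)\frac{a_2}{1-a_2}=ab.
\]
As $b_1\to0$ we have $a_2\to a$, so we may fix $b_1$ with $0<b_1<ab<a_2<1$.
Define $s\in(0,1)$ by $ab=sb_1+(1-s)a_2$, and put
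\[
c_1=\frac{ac(1-b)}{s(1-b_1)},\qquad c_2=\frac{bc(1-a)}{(1-s)(1-a_2)}.
\]
The equation defining $a_2$ gives $abc=sb_1c_1+(1-s)a_2c_2$. Adding
$ac(1-b)$ or $bc(1-a)$ to both sides gives $ac=sc_1+(1-s)a_2c_2$ and
$bc=sb_1c_1+(1-s)c_2$. Thus
\[
P(a,b,c)=sP(1,b_1,c_1)+(1-s)P(a_2,1,c_2).
\]
The numbers $c_1,c_2$ are fixed positive multiples of $c$. So for small $c$,
the distribution on $T$ is a mixture of two JC distributions, each with one
central edge contracted.

Root the first of these at its vertex of degree four. The edges from the root
to $B_1$ and $B_3$ carry matrices $J_\tau$ and $J_{c_1}$, say. Replace them by
one edge with matrix $J_{\theta_j}$, leading to a new vertex that is joined to
$B_1$ and $B_3$ by $U_jJ_\tau$ and $W_jJ_{c_1}$. The resulting tree is $T_1$.
By Lemma~\ref{lem:embed}, its matrices are embeddable when $\tau$ and $c$ are
small. By Lemma~\ref{lem:cherry}, mixing over $j$ with weights $s_j$ recovers
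the contracted distribution. The same replacement for $B_5$ and $B_3$ in the
second distribution gives two classes on $T_2$.
\end{proof}

\subsection*{The lower bounds}

Let $P,Q,R$ be nonzero real multiples of distributions in $\calg^+_{13|24}$,
$\calg^+_{14|23}$, and $\calg^+_{12|34}$. They have the forms
\begin{gather*}
P=\sum_{a,b}N^P_{ab}\,p^1_a\ot p^2_b\ot p^3_a\ot p^4_b,\qquad
Q=\sum_{a,b}N^Q_{ab}\,q^1_a\ot q^2_b\ot q^3_b\ot q^4_a,\\
R=\sum_{a,b}N^R_{ab}\,r^1_a\ot r^2_a\ot r^3_b\ot r^4_b.
\end{gather*}
Each family of vectors is a basis of $\rr^\kappa$, given by the rows of a
pendant matrix. Each matrix $N$ is nonsingular, with nonzero entries all of one
sign. Consequently, the $12|34$ flattening has rank $\kappa$ for $R$, and rank
$\kappa^2$ for each of $P$ and $Q$.

\begin{lemma}\label{lem:rank}
The $12|34$ flattening of $P+Q$ has rank at least $\lfloor\kappa^2/4\rfloor$.
\end{lemma}

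\begin{proof}
Let $(\epsilon_a)$ be the dual basis of $(p^1_a)$, and $(\phi_d)$ that of
$(q^2_d)$. Applying $\epsilon_a\ot\phi_d$ to the first two factors of $P+Q$
gives
\[
\Phi_{ad}=p^3_a\ot\alpha_{ad}+q^3_d\ot\beta_{ad},\qquad
\alpha_{ad}=\sum_bN^P_{ab}\,\phi_d(p^2_b)\,p^4_b,
\]
for some vectors $\beta_{ad}$. For fixed $a$ the $\alpha_{ad}$ form a basis,
because no $N^P_{ab}$ is zero. Choose a set $D$ of $\lfloor\kappa/2\rfloor$
indices, and extend $\{q^3_d:d\in D\}$ to a basis by vectors $p^3_a$, $a\in S$.
Reducing the first factor modulo these $q^3_d$ shows that the $\Phi_{ad}$ with
$(a,d)\in S\times D$ are linearly independent. There are
$\lfloor\kappa^2/4\rfloor$ of them.
\end{proof}

\begin{lemma}\label{lem:three}
If $\kappa\ge4$, then $P+Q+R\ne0$.
\end{lemma}

\begin{proof}
For $\kappa\ge5$ this follows from Lemma~\ref{lem:rank}, since
$\lfloor\kappa^2/4\rfloor>\kappa$. Suppose $\kappa=4$ and $P+Q+R=0$. Then
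\begin{equation}\label{eq:phi}
\Phi_{ad}=-\sum_b\Big(\sum_cN^R_{cb}\,\phi_d(r^2_c)\,\epsilon_a(r^1_c)\Big)
\,r^3_b\ot r^4_b.
\end{equation}
View the three bases at leaf 3 as the vertices $p_a,q_d,r_b$ of three
tetrahedra in projective 3-space. By edges and faces we mean the full lines and
planes. Permuting the leaves shows that each statement below holds at every
leaf, and with the three tetrahedra in any order.

(a) \emph{If $p_a\ne q_d$, their line contains some $r_b$.} Indeed,
$\Phi_{ad}$ is a nonzero matrix whose column space lies in that line. By
\eqref{eq:phi}, this column space is spanned by the $r_b$ that have nonzero
coefficients.

(b) \emph{A plane spanned by $p_a,q_d,q_{d'}$ contains exactly two of the
$r_b$.} Choose $p_{a'}$ off the plane. By the proof of Lemma~\ref{lem:rank},
the four tensors $\Phi$ indexed by $\{a,a'\}\times\{d,d'\}$ are independent, so
they span the same space as the $r^3_b\ot r^4_b$. Apply a linear form defining
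the plane to the first factor. The image of this space is spanned by
$\alpha_{a'd}$ and $\alpha_{a'd'}$, so it has dimension 2. Hence the form is
nonzero on exactly two of the $r_b$.

(c) \emph{If an $r$-face contains some $p_a$, then it contains exactly two
$p$'s and exactly two $q$'s, and these are collinear.} The face is spanned by
$p_a$ and two $r$'s, so by (b) it contains exactly two $q$'s. In the same way
it then contains exactly two $p$'s. If one of these $p$'s were off the line of
the two $q$'s, then (b) would allow only two $r$'s in the face. In particular,
no two of the tetrahedra share a face.

(d) \emph{No $p_a$ lies on an $r$-edge.} Suppose $p_a$ lies on the $r$-edge
$L$. By (c), each of the two $r$-faces through $L$ contains a line through
$p_a$ that is both a $p$-edge and a $q$-edge. If these lines differed, they
would span a shared face. So both equal $L$, and $L$ is an edge of all three
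tetrahedra. Now take $q_d\notin L$. By (c), the only $r$'s in the $q$-face
spanned by $L$ and $q_d$ are the two on $L$. Applying (a) to the line $p_aq_d$
shows that $p_a$ is one of them. Then three $r$-edges pass through $p_a$, and
by the argument just given all are $p$-edges. This produces a shared face, a
contradiction.

By (a) and (d), each line $p_aq_d$ contains exactly one point $r_{b(a,d)}$, and
the array $b(a,d)$ is a Latin square. Let $H_{ca}=\epsilon_a(r^1_c)$ and fix
$d$. By \eqref{eq:phi}, the matrix $(N^R)^T\diag(\phi_d(r^2_c))H$ has exactly
one nonzero entry in each row and column. So the change-of-basis matrix
$H^{-1}$ becomes positive after its rows and columns are rescaled by nonzero
numbers.

By symmetry, the same is true of the matrix expressing the $q_d$ in the basis
$(p_a)$. We may thus assume that all coordinates $q_d(a)$ are positive, and
that $q_1=(1,1,1,1)$. Number the $r$'s so that $r_a$ lies on $p_aq_1$. Up to
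scale, $r_a$ is $q_1$ with its $a$th coordinate changed to some $\mu_a\ne1$.
For $d\ne1$, the point $r_a$ lies on a line $p_{\sigma_d(a)}q_d$ with
$\sigma_d(a)\ne a$. Therefore
\[
\mu_a=q_d(a)/q_d(c)>0\qquad\text{whenever }c\notin\{a,\sigma_d(a)\}.
\]
Given $a\ne c$, each of the equations $\sigma_d(a)=c$ and $\sigma_d(c)=a$ holds
for just one $d\in\{2,3,4\}$. Choosing a $d$ for which neither holds gives
$\mu_a\mu_c=1$. As this is true of every pair, and the $\mu_a$ are positive,
they all equal 1. This is a contradiction.
\end{proof}

Say that four trees are \emph{paired on quartets} if, on every set of four
taxa, they can be divided into two pairs that agree. The division may depend on
the quartet. The 6-taxon configuration in the next lemma is the one that arises
for two-tree mixtures in Matsen et al.\ (2008) and Allman et al.\ (2011,
Proposition~19).

\begin{lemma}\label{lem:six}
Suppose four distinct trees are paired on quartets. Then there are six taxa on
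which all four induce the split $abc|def$, and on which the four induced trees
are the four combinations of a cherry $ab$ or $ac$ with a cherry $de$ or $df$.
\end{lemma}

\begin{proof}
A binary tree is determined by its quartets. So if two of the trees agree on a
set of taxa, the other two agree on it as well. Pass to a minimal set of taxa
on which the four trees are distinct, and pick a taxon $x$ in it. We may name
the trees so that deleting $x$ makes $S_1$ equal to $S_2$, and $S_3$ equal to
$S_4$.

The trees $S_1,S_2$ arise by attaching $x$ to two different edges of one tree.
Deleting the vertices on the path between these edges divides the other taxa
into blocks $A_0,\dots,A_k$, with $k\ge2$, listed in order along the path. Each
block carries the same rooted subtree in $S_1$ and $S_2$. The two trees differ
exactly on the quartets made of $x$ and three taxa from distinct blocks. If
$u,v,w$ are such taxa in increasing order, the two topologies are $xu|vw$ and
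$uv|wx$.

The trees $S_3,S_4$ have a description of the same kind. By the pairing, they
differ on the same quartets, with the same two topologies. These data determine
the blocks, and the middle one of any three blocks. So the two lists of blocks
agree up to reversal, and after possibly exchanging $S_3$ and $S_4$ they agree.

Since $S_1\ne S_3$, some block carries different rooted subtrees in these two
trees. It therefore contains taxa $a,b,c$ with cherry $ab$ in $S_1,S_2$ and
cherry $ac$ in $S_3,S_4$. Take $x$, together with one taxon from each of two
other blocks. These three taxa can be named $d,e,f$ so that they have cherry
$de$ in $S_1,S_3$ and cherry $df$ in $S_2,S_4$.
\end{proof}

We also use the following fact (Snyman et al., 2021, Theorem~1; see also
Casanellas and Fern\'andez-S\'anchez, 2011). On a binary tree with a positive
root distribution and regular matrices, the flattening along any bipartition of
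the taxa has rank $\kappa^\ell$, where $\ell$ is the parsimony score of the
bipartition. The same holds throughout $\calg_T^+$, since multiplying the
pendant matrices by $J_{1/2}$ makes them regular and changes no rank.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose $T$ is none of the $T_i$, and discard classes of weight zero. We obtain
a linear relation, with nonzero coefficients, among $r+1$ distributions. It
persists when we marginalize to any subset of the taxa.

Let $r\le2$ and $\kappa\ge4$, and take a quartet on which $T$ and $T_1$ differ.
By Lemma~\ref{lem:three}, only two topologies occur on it, so one of them
occurs just once. Flattening along the other gives $\kappa^2\le2\kappa$, which
is false.

Now let $r=3$ and $\kappa\ge9$. On any quartet, flatten along a most frequent
topology. If the topologies have multiplicities $(3,1)$, we get
$\kappa^2\le3\kappa$. If they have multiplicities $(2,1,1)$,
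Lemma~\ref{lem:rank} gives $\lfloor\kappa^2/4\rfloor\le2\kappa$. Both are
false, so the four trees are paired on quartets. They are also distinct, since
if two of the $T_i$ were equal then the third would equal $T$.

Marginalize to the six taxa of Lemma~\ref{lem:six}. The bipartition $ace|bdf$
has parsimony score 3 on the tree with cherries $ab$ and $de$, and score 2 on
the other three trees. Hence $\kappa^3\le3\kappa^2$, which is again false.
\end{proof}

\subsection*{The DNA example}

\begin{proof}[Proof of Theorem~\ref{thm:dna}]
We construct an identity $P+Q=2R_1+2R_2$ among real tensors, and then choose
coordinates in which $P$, $-Q$, $R_1$, and $R_2$ are positive multiples of
distributions.

\emph{Step 1: the tensors $P$ and $Q$.} Let $V$ have basis $y,x,s,t$. Write
$u^2=u\ot u$ and $[uv]=u\ot v+v\ot u$. Put
\[
(g_1,g_2,g_3,g_4)=(x+s,\;x-s,\;2x+t,\;2x-t),\qquad
w=(1,1,-\tfrac12,-\tfrac12),
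\]
and let
\[
N=\begin{pmatrix}1&2&-1&-1\\2&1&-1&-1\\-1&-1&1&1/2\\-1&-1&1/2&1\end{pmatrix}.
\]
Thus $N=(2w_aw_b)-\diag(w)$, and $\det N=-1/4$. The vectors $p_a=y+g_a$ form a
basis, as do the vectors $q_a=y-g_a$. Define
\[
P=\sum_{a,b}N_{ab}\,p_a\ot p_b\ot p_a\ot p_b,\qquad
Q=\sum_{a,b}N_{ab}\,q_a\ot q_b\ot q_b\ot q_a.
\]
Let $\delta=\sum w_ag_a^2=-2x^2+2s^2-t^2$. Since $\sum w_a=1$ and
$\sum w_ag_a=0$, both $\sum w_ap_a^2$ and $\sum w_aq_a^2$ equal
$\omega=y^2+\delta$. Using subscripts for tensor positions, we get
\[
\tfrac12(P+Q)=\omega_{13}\omega_{24}+\omega_{14}\omega_{23}
-\tfrac12\sum_aw_a\big(p_a^{\ot4}+q_a^{\ot4}\big).
\]
In the subtracted term, odd powers of $g_a$ cancel. What remains of it is
$y^{\ot4}$, the six tensors with $\delta$ in two positions and $y$ in the
others, and $\sum w_ag_a^{\ot4}$. Therefore
\begin{equation}\label{eq:PQ}
\tfrac12(P+Q)=y^2\ot y^2-\delta\ot y^2-y^2\ot\delta+F,
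\end{equation}
where $F=\delta_{13}\delta_{24}+\delta_{14}\delta_{23}-\sum w_ag_a^{\ot4}$.
Let $E$ be the space with basis $x^2,s^2,t^2,[xs],[xt],[st]$. Then
$F\in E\ot E$, with matrix
\[
\begin{pmatrix}22&-2&4\\-2&6&0\\4&0&3\end{pmatrix}\oplus\diag(-6,\,6,\,-2).
\]

\emph{Step 2: splitting into two classes.} Let $\langle\,,\rangle$ be the
bilinear form on $E$ given by the inverse of this matrix. Write
$u=(\xi,\alpha,\beta)$ for $\xi x+\alpha s+\beta t$, and put
$H(u)=3\xi^2+\alpha^2-4\beta^2$. Inverting the matrix gives
\begin{align*}
\langle u^2,u'^{\,2}\rangle&=\frac{H(u)H(u')}{144}
+\frac{(\alpha\alpha'-\beta\beta')(\alpha\alpha'-2\beta\beta'-\xi\xi')}{6},\\
\langle-\delta,u^2\rangle&=\frac{\beta^2-\alpha^2}{3}.
\end{align*}
Consider the ordered triples
\begin{align*}
\cala&=\big((\sqrt5,7,4),\ (-\sqrt5,7,4),\ (0,4,3)\big),\\
\calb&=\big((\sqrt{112},4,7),\ (-\sqrt{112},4,7),\ (0,8,7)\big),
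\end{align*}
on which $H$ takes the values $(0,0,-20)$ and $(156,156,-132)$. Substitution
shows that $\langle u^2,u'^{\,2}\rangle=0$ for all $u\in\cala$ and
$u'\in\calb$. The same is true of the triples $\bar\cala,\bar\calb$ obtained by
negating $\beta$. So the matrix that pairs the squares of $(\cala,\bar\calb)$
with those of $(\bar\cala,\calb)$ is block diagonal. Its blocks are
\[
G_1=\frac{65}{6}\begin{pmatrix}76&86&32\\86&76&32\\32&32&40/3\end{pmatrix},
\qquad
G_2=\frac{52}{3}\begin{pmatrix}11&151&93\\151&11&93\\93&93&183\end{pmatrix},
\]
and their inverses are
\[
\frac1{9100}\begin{pmatrix}8&92&-240\\92&8&-240\\-240&-240&1215\end{pmatrix},
\qquad
\frac1{356720}\begin{pmatrix}79&226&-155\\226&79&-155\\-155&-155&270\end{pmatrix}.
\]
Hence both lists of six squares are bases of $E$. With the first in positions
$1,2$ and the second in positions $3,4$, the matrix of $F$ is
$G_1^{-1}\oplus G_2^{-1}$. In either basis, $-\delta$ has coordinates
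$c_j=G_j^{-1}h_j$, where $h_1=(-11,-11,-7/3)^T$ and $h_2=(11,11,-5)^T$. That
is,
\[
c_1=\tfrac1{1820}(-108,-108,489)^T,\qquad c_2=\tfrac1{5096}(59,59,-68)^T.
\]
Set
\[
N_j=\begin{pmatrix}G_j^{-1}&c_j\\c_j^T&1/2\end{pmatrix}.
\]
These matrices are nonsingular, since $c_1^Th_1=19/28$ and $c_2^Th_2=9/28$
differ from $1/2$. Let $R_1=\sum(N_1)_{ab}\,u_a^2\ot\bar u_b^2$, where $(u_a)$
is the basis $(\cala,y)$ of $V$ and $(\bar u_b)$ is $(\bar\cala,y)$. Define
$R_2$ in the same way from $N_2$, $(\bar\calb,y)$, and $(\calb,y)$. Then
\eqref{eq:PQ} says that
\begin{equation}\label{eq:dna}
P=2R_1+2R_2-Q.
\end{equation}

\emph{Step 3: positivity.} For each leaf $i$, define a linear form $\lambda_i$
on $V$ by the first column of values below. The other columns give its values
on the bases of $P$ and $Q$.
\[
\begin{array}{c|c|c|c}
&(y,x,s,t)&(p_1,p_2,p_3,p_4)&(q_1,q_2,q_3,q_4)\\ \hline
\lambda_1&(5,-1,-7,-6)&(-3,11,-3,9)&(13,-1,13,1)\\
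\lambda_2&(6,-1,6,-9)&(11,-1,-5,13)&(1,13,17,-1)\\
\lambda_3&(22,-1,-22,25)&(-1,43,45,-5)&(45,1,-1,49)\\
\lambda_4&(3,-6,10,14)&(7,-13,5,-23)&(-1,19,1,29)
\end{array}
\]
On the triples that $R_1$ and $R_2$ use at leaf $i$, its values are as follows.
\[
\begin{array}{c|l|l}
&\qquad R_1&\qquad R_2\\ \hline
\lambda_1&-73\mp\sqrt5,\ \ -46&14\mp\sqrt{112},\ \ -14\\
\lambda_2&6\mp\sqrt5,\ \ -3&87\mp\sqrt{112},\ \ 111\\
\lambda_3&-254\mp\sqrt5,\ \ -163&87\mp\sqrt{112},\ \ -1\\
\lambda_4&14\mp6\sqrt5,\ \ -2&138\mp6\sqrt{112},\ \ 178
\end{array}
\]
Rescale every basis vector at leaf $i$ so that $\lambda_i$ takes the value 1 on
it. This multiplies the rows of each coefficient matrix by the products of the
two forms on one cherry, and the columns by those on the other.

The entries of $N$, $N_1$, $N_2$ have signs $\varepsilon_a\varepsilon_b$, where
$\varepsilon$ is $(+,+,-,-)$, $(-,-,+,+)$, $(+,+,-,+)$, respectively. For each
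of $P$, $R_1$, $R_2$, the tables show that the products on both cherries have
exactly the signs $\varepsilon$. For $Q$, the products $\lambda_2\lambda_3$
have signs $\varepsilon$, while the products $\lambda_1\lambda_4$ have signs
$-\varepsilon$. So after rescaling, the coefficient matrices of $P$, $R_1$,
$R_2$, and $-Q$ are all positive and nonsingular.

At leaf $i$, identify $V$ with $\rr^4$ so that $\lambda_i$ becomes the sum of
the coordinates, and then multiply by $J_\tau$. For small $\tau>0$, each
rescaled basis becomes the rows of a regular Markov matrix. Dividing
\eqref{eq:dna} by the sum of the entries of $P$ gives the required mixture.
Finally, $m_{\calg}(4)\ge3$ by Theorem~\ref{thm:lower}.
\end{proof}

\subsection*{The sublinear construction}

By a \emph{piece of width $n$} on $12|34$ we mean a tensor
\[
\sum_{a,b=1}^nN_{ab}\,u_a\ot v_a\ot w_b\ot z_b,
\]
with arbitrary real coefficients and vectors. Pieces on $14|23$ are defined
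similarly. Linear maps on the four factors take pieces to pieces of the same
width. A sum of pieces on one topology is again a piece, and the widths add.
Let
\[
D_\kappa=\sum_{a,b=1}^\kappa\e_a\ot\e_b\ot\e_a\ot\e_b.
\]

\begin{lemma}\label{lem:pieces}
The tensor $D_\kappa$ is a sum of $O(\kappa^{0.95})$ pieces of width $\kappa$
on $12|34$ and $14|23$.
\end{lemma}

\begin{proof}
We may assume $\kappa\ge1354$. Put $\ell=\lfloor\log_{1354}\kappa\rfloor$ and
$n=2\ell$. Let $d_i=\binom{7\ell+i}{i}$ be the dimension of the space of forms
of degree $i$ on $\rr^{7\ell+1}$. We regard polynomials of degree $n$ in each
of four vector variables $x_1,\dots,x_4$ as tensors with four factors of
dimension $d_n$. Write
\[
g_{ij}=x_i\cdot x_j,\qquad A=g_{13}g_{24},\qquad B=g_{14}g_{23}.
\]
For every $i$ we have $(x\cdot x')^i=\sum_m m(x)m(x')$, where $m$ ranges over
the $d_i$ suitably scaled monomials of degree $i$. Thus $A^n$ is $D_{d_n}$. For
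the same reason, $B^j$ is a piece of width $d_j$ on $14|23$, and $A^{n-j}B^j$
is a sum of $d_{n-j}^2$ such pieces.

For $0\le k\le\ell$, let $K_k$ be $g_{13}^k$ times the coefficient of $s^nt^n$
in $\big((x_1+sx_2)\cdot(x_3+tx_4)\big)^{2n-k}$. By the multinomial theorem,
\begin{equation}\label{eq:K}
K_k=\binom{2n-k}{n}\sum_j\binom{n-k}{j}\binom nj\,A^{n-j}B^j.
\end{equation}
Forms of degree $2n-k$ have a basis consisting of powers $\lambda_a^{2n-k}$ of
linear forms. So
$(x\cdot x')^{2n-k}=\sum N_{ab}\lambda_a(x)^{2n-k}\lambda_b(x')^{2n-k}$ for
some matrix $N$, and the coefficient of $s^nt^n$ above is a multiple of
\[
\sum_{a,b}N_{ab}\,\lambda_a(x_1)^{n-k}\lambda_a(x_2)^n\,
\lambda_b(x_3)^{n-k}\lambda_b(x_4)^n.
\]
Expanding $g_{13}^k$ now shows that $K_k$ is a sum of $d_k$ pieces of width
$d_{2n-k}$ on $12|34$.

The matrix $\big(\binom{n-k}{j}\big)_{0\le j,k\le\ell}$ is nonsingular, as it
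evaluates a basis of the polynomials of degree at most $\ell$ at $\ell+1$
distinct points. By \eqref{eq:K}, $A^n$ is therefore a linear combination of
$K_0,\dots,K_\ell$ and the $A^{n-j}B^j$ with $j>\ell$. This writes $D_{d_n}$ as
a sum of pieces of width at most $d_{4\ell}$. Since the sequence $d_i$ is
increasing and log-concave, their total width is at most
\[
\sum_{k=0}^{\ell}d_kd_{4\ell-k}+\sum_{j=\ell+1}^{2\ell}d_{2\ell-j}^2d_j
\;\le\;(\ell+1)d_\ell d_{3\ell}+\ell d_\ell^3.
\]
Let $h_i=(7+i)^{7+i}/(7^7i^i)$. The usual entropy estimates for binomial
coefficients give $h_i^{\ell-o(\ell)}\le d_{i\ell}\le h_i^\ell$ for
$1\le i\le4$. Numerically,
\[
h_1<20.38,\qquad h_2>117.6,\qquad h_3<449.8,\qquad h_4<1354.
\]
Hence $d_{4\ell}\le\kappa$. Moreover, $h_1h_3$ and $h_1^3$ are both strictly
less than $\frac23h_2^2$, so the total width is $O\big((2/3)^\ell d_n^2\big)$.

Dividing the states into groups of size at most $d_n$ writes $D_\kappa$ as a
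sum of $\lceil\kappa/d_n\rceil^2$ images of $D_{d_n}$ under linear maps on the
factors. So $D_\kappa$ is a sum of pieces of width at most $\kappa$, with total
width $O\big((2/3)^\ell\kappa^2\big)$. This is $O(\kappa^{1.95})$, because
$\log(3/2)/\log1354>0.05$. Merge pieces on the same topology for as long as the
width stays at most $\kappa$. All but two of the resulting pieces have width
greater than $\kappa/2$, so there are $O(\kappa^{0.95})$ of them. Padding with
zeros makes each width equal to $\kappa$.
\end{proof}

It remains to turn real pieces into probability distributions. Near
independence, this costs only a constant factor.

\begin{lemma}\label{lem:absorb}
Let $\kappa\ge3$, and let $Y\in(\rr^\kappa)^{\ot4}$ be a piece of width
$\kappa$ on a quartet tree $S$. For all small $\eta>0$, the tensor
$\pi^{\ot4}+\eta Y$ is a positive linear combination of $16\cdot3^5$
distributions in $\calm_S^+$.
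\end{lemma}

\begin{proof}
Take $S=12|34$, and consider the multilinear function of five matrices
\[
\Psi(A_0,\dots,A_4)=\frac1\kappa\sum_{a,b}A_0(a,b)\;
\e_aA_1\ot\e_aA_2\ot\e_bA_3\ot\e_bA_4.
\]
Then $\Psi(\Pi,\dots,\Pi)=\pi^{\ot4}$, and $Y=\Psi(A_0,\dots,A_4)$ for some
real matrices $A_i$.

Choose matrices with $L_1+L_2+L_3=0$ and $\det\overline{L_k}>0$ for each $k$.
If $\kappa-1$ is even, let them act on $Z$ as $2I,-I,-I$. If $\kappa-1$ is odd,
use these on $\kappa-4$ coordinates of $Z$, and the three cyclic shifts of
$\diag(2,-1,-1)$ on the other three. Fix $t$ so large that
$\det\overline{\pm A_i+tL_k}>0$ for all $i,k$ and both signs.

Let $\sigma$ range over the 16 vectors in $\{\pm1\}^5$ with product 1, and
$(k_0,\dots,k_4)$ over $\{1,2,3\}^5$. Put $B_i=\sigma_iA_i+tL_{k_i}$ and
$\tau=\eta^{1/5}$, and average the tensors
\[
\Psi(\Pi+\tau B_0,\dots,\Pi+\tau B_4).
\]
Averaging over the $k_i$ removes the $L_k$. Averaging over $\sigma$ removes
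every term that contains some, but not all, of the $A_i$. So the average is
$\pi^{\ot4}+\eta Y$.

For small $\tau$, all the matrices $\Pi+\tau B_i$ are positive. In each term,
normalize the rows of the four pendant matrices, moving the factors into the
central matrix. Then normalize the rows of the central matrix, moving those
factors into a positive root distribution and a positive weight. These steps
multiply matrices on one side by diagonal matrices $I+\tau E+O(\tau^2)$. To
first order this changes $B_i$ by $E\Pi$ or $\Pi E$, and so leaves
$\overline{B_i}$ unchanged. By Lemma~\ref{lem:embed}, all five normalized
matrices are embeddable for small $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $p_\epsilon$ be the JC distribution on $13|24$ with internal parameter
$\theta$ and pendant parameters $\epsilon$. By Lemma~\ref{lem:pieces},
\[
p_1=\frac\theta\kappa\sum_a\e_a^{\ot4}+\frac{1-\theta}{\kappa^2}D_\kappa
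\]
is a sum of $r=O(\kappa^{0.95})$ pieces of width $\kappa$ on $12|34$ and
$14|23$. Apply $J_\epsilon=\Pi+\epsilon(I-\Pi)$ to each factor and expand. This
gives
\[
p_\epsilon=\pi^{\ot4}+\sum_{k=1}^{15r}\epsilon^{n_k}Y_k
=\frac1{15r}\sum_{k=1}^{15r}\big(\pi^{\ot4}+15r\epsilon^{n_k}Y_k\big),
\]
where each $n_k\ge1$ and the pieces $Y_k$ do not depend on $\epsilon$. For
small $\epsilon$, Lemma~\ref{lem:absorb} applies to every summand. Thus
$p_\epsilon$ is a positive combination of $15\cdot16\cdot3^5\,r$ distributions
in $\calm^+_{12|34}\cup\calm^+_{14|23}$. The weights sum to 1, because
$p_\epsilon$ is itself a distribution.
\end{proof}

\end{document}
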